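# Adaptive and oblivious statistical adversaries agree on rare events, provided they can insert points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc and Valiant showed that subsampling makes adaptive and oblivious adversaries equivalent up to an *additive* error $\varepsilon$, at a sample cost polynomial in $1/\varepsilon$. At polynomial cost, such a guarantee cannot preserve negligible failure probabilities, error exponents, or expectations of unbounded losses. We ask whether the equivalence holds with *relative* error, and settle the question for the four standard noise models.

For strong and additive contamination at a constant rate, it does. Subsampling $n$ out of $m$ points of a domain $X$ preserves the worst-case expectation of every nonnegative loss up to a factor $e^{\varepsilon}$ once $m=\tilde O(n^3\ln|X|/\varepsilon^2)$. This holds for all $0<\varepsilon\le n$ and is optimal for subsampling up to logarithmic factors. In particular, error exponents are preserved with $m$ nearly linear in $n$. For subtractive and agnostic noise, no algorithm achieves such an equivalence: there is a task with oblivious failure probability $2^{-\Omega(n)}$ for which the same confidence against an adaptive adversary requires $2^{\Omega(n)}$ samples.

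The main tool is a new lemma on spread distributions. If each coordinate of a spread tuple is hidden among random decoys, a typical coordinate can be located only with probability polylogarithmically larger than chance.

## 1 Introduction

An adversary that corrupts data is *oblivious* if it alters the distribution before the sample is drawn, and *adaptive* if it alters the sample after looking at it. Answering a question of [BLMT22], Blanc and Valiant [BV24] showed that the distinction can be removed. Given an algorithm that uses $n$ points, draw $m=\mathrm{poly}(n,\ln|X|,1/\varepsilon)$ points and run it on a random $n$ of them. The new algorithm's failure probability against the adaptive adversary is within $\pm\varepsilon$ of the old one's against the oblivious adversary.

Many guarantees are destroyed by an additive error. If the original algorithm fails with probability $2^{-\sqrt n}$, then retaining this guarantee through [BV24] takes $2^{\Omega(\sqrt n)}$ samples. A decision problem can be repaired by a majority vote, but a general search problem cannot, because the algorithm may have no way to check or combine its answers. This leads to our question.

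> *Can an adaptive adversary make a rare event much more likely than an oblivious adversary can?*

**Theorem 1** (Informal, see Theorems 2 and 6). *Under strong or additive contamination, subsampling from polynomially many points makes the two adversaries equivalent up to a factor $1\pm\varepsilon$ on every event, however rare. Under subtractive or agnostic noise, the two adversaries are exponentially separated in sample complexity at high confidence.*

This reverses the picture for additive error. There, subtractive and agnostic noise are the benign models, since they need no dependence on the domain size. For rare events, what matters is whether the oblivious adversary can put noticeable mass on a point of its choice. In fact, every adversary in the framework of [BV24] is dominated up to relative error once its oblivious counterpart receives an inverse-polynomial insertion budget (Theorem 4).

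For strong and additive contamination, the result has three consequences.

1. **Every risk bound transfers.** This covers negligible failure probabilities, extreme significance levels, and unbounded losses. The sample size does not depend on the loss.
2. **High-confidence algorithms are cheap to protect.** An oblivious failure probability of $e^{-cn}$ becomes an adaptive failure probability of at most $e^{-cn/2}$ using $\tilde O(n\ln|X|)$ samples, for constant $c$ and constant noise rate.
3. **The simulation is pointwise.** The law of the subsample is at most $1+\varepsilon$ times a mixture of oblivious corruptions, at every single dataset.

## 2 Our Results

### 2.1 The adversaries

We use the framework of [BV24] on a finite domain $X$ with $|X|\ge2$. A *cost function* is a map $\rho:X\times X\to[0,\infty]$ with $\rho(x,x)=0$. Its *degree* is $\max_x|\{y:\rho(x,y)<\infty\}|$.

For $S\in X^m$, let $\mathcal C_\rho(S)$ be the set of $S'\in X^m$ with $\sum_i\rho(S_i,S_i')\le m$. For a distribution $\mathcal D$, let $\mathcal C_\rho(\mathcal D)$ be the set of distributions $\mathcal D'$ admitting a coupling of $x\sim\mathcal D$ and $y\sim\mathcal D'$ with $\mathbb E\rho(x,y)\le1$. The filter $\Phi_{m\to n}$ draws $n$ of its $m$ inputs uniformly without replacement.

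A *loss* is any function $f:X^n\to[0,\infty)$, such as the probability that a given algorithm fails on each input. Define
$$
\mathrm{Ob}(f)=\max_{\mathcal D'\in\mathcal C_\rho(\mathcal D)}\ \mathbb E_{x\sim(\mathcal D')^n}f(x),\qquad
\mathrm{Ad}_m(f)=\mathbb E_{S\sim\mathcal D^m}\ \max_{S'\in\mathcal C_\rho(S)}\ \mathbb E f(\Phi_{m\to n}(S')).
$$
The four standard models, at noise rate $\eta$, are as follows.

- **Strong contamination** has $\rho(x,y)=1/\eta$ for all $x\ne y$.
- **Agnostic noise** acts on points with binary labels. Flipping a label costs $1/\eta$, and inputs cannot be changed.
- **Additive contamination** lets the oblivious adversary choose any $\mathcal D'=(1-\eta)\mathcal D+\eta\mathcal E$. The adaptive adversary adds $\lfloor\eta m\rfloor$ points to $m-\lfloor\eta m\rfloor$ clean ones. We define $\mathrm{Ob}$ and $\mathrm{Ad}_m$ accordingly.
- **Subtractive contamination** lets the oblivious adversary choose any distribution $\mathcal D'\le\mathcal D/(1-\eta)$. The adaptive adversary deletes up to $\eta m$ points.

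We write "$m=\tilde O(M)$" to mean that a claim holds for every $m\ge CM\ln^C(3+M)$, where $C$ is an absolute constant.

### 2.2 Our main result: Equivalence with relative error

**Theorem 2** (Subsampling preserves every loss). *Consider strong or additive contamination at rate $\eta\in(0,1/2]$. Let $0<\varepsilon\le n$ and*
$$m=\tilde O\Big(\frac{n^3\ln|X|}{\eta^2\varepsilon^2}\Big).$$
*Then for every distribution $\mathcal D$ and every loss $f$,*
$$e^{-\varepsilon}\,\mathrm{Ob}(f)\le\mathrm{Ad}_m(f)\le e^{\varepsilon}\,\mathrm{Ob}(f).\tag{1}$$

**Corollary 3** (Pointwise simulation). *In the setting of Theorem 2, fix $\mathcal D$ and an adaptive strategy producing $S'$. There is a random oblivious corruption $\mathcal D'$ such that*
$$\Pr[\Phi_{m\to n}(S')=x]\le e^\varepsilon\cdot\mathbb E_{\mathcal D'}\big[(\mathcal D')^n(x)\big]\qquad\text{for every }x\in X^n.$$

The same proof applies to arbitrary cost functions. Let $\mathrm{Ob}^{+\beta}(f)$ be the oblivious value when the adversary may use any distribution $(1-\beta)\mathcal D'+\beta\mathcal E$, with $\mathcal D'\in\mathcal C_\rho(\mathcal D)$ and $\mathcal E$ arbitrary.

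**Theorem 4** (General cost functions). *Let $\rho$ have degree $d\ge2$ and let $0<\varepsilon\le n$. The following hold for every $\mathcal D$ and every loss $f$.*

1. *If $\rho\le B$ everywhere, with $B\ge1$, then (1) holds for $m=\tilde O(B^2n^3\ln^2d/\varepsilon^2)$.*
2. *If $\beta\in(0,1)$, then $\mathrm{Ad}_m(f)\le e^\varepsilon\,\mathrm{Ob}^{+\beta}(f)$ for $m=\tilde O(n^3\ln^2d/(\beta^2\varepsilon^2))$.*
3. *If $f\le1$ and $\delta\in(0,1]$, then $\mathrm{Ad}_m(f)+\delta\le e^\varepsilon(\mathrm{Ob}(f)+\delta)$ for $m=\tilde O(n^3\ln^2d/(\delta\varepsilon^2))$.*

Thus, with no insertion at all, $\tilde O(n^3\ln^2d/\delta)$ samples give $\mathrm{Ad}_m(f)\le2\,\mathrm{Ob}(f)+\delta$ for all $f\le 1$.

### 2.3 Lower bounds

Our first lower bound matches Theorem 2 in $n$, $|X|$ and $\varepsilon$, up to logarithmic factors.

**Theorem 5** (The exponent is tight). *Fix $\eta\in(0,1/4]$ and consider strong or additive contamination. There is $C=C(\eta)$ such that, whenever $n\ge C$, $|X|\ge32n^2$ and $Cn\ln|X|\le m\le e^{n/C}$, some $\mathcal D$ and $f:X^n\to\{0,1\}$ satisfy*
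$$\mathrm{Ad}_m(f)\ \ge\ \exp\Big(\frac1C\sqrt{\frac{n^3\ln|X|}{m}}\Big)\,\mathrm{Ob}(f)\ >\ 0.$$

Theorem 5 concerns the subsampling filter only, and we make no claim that our dependence on $\eta$ is optimal. Our second lower bound holds for all algorithms. A *task* is a family of distributions, each with a set of valid outputs.

**Theorem 6** (An exponential separation without insertion). *Fix $\eta\in(0,1/2)$. For all large $n$ there is a task, on a domain with $\ln|X|=O(n)$, for which the following hold under subtractive contamination and also under agnostic noise.*

1. *Against the oblivious adversary, some algorithm with $n$ samples fails with probability $2^{-\Omega(n)}$ on every distribution in the task.*
2. *Against the adaptive adversary, for $n\le m\le2^n$, every algorithm with $m$ samples fails with probability at least $n/(4m)$ on some distribution in the task.*

In particular, the factor $1/\delta$ in Theorem 4(3) is necessary.

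### 2.4 Relation to recent work

**Statistical adversaries.** The closest result is the additive-error theorem of [BV24], which uses $m=O(n^4\ln^2d/\varepsilon^4)$. Additive contamination and statistical query algorithms were treated earlier in [BLMT22], also with additive error. Already at $\delta=1$, Theorem 4(3) improves the harder direction of [BV24] to $\tilde O(n^3\ln^2d/\varepsilon^2)$.

Previous separations at constant confidence are polynomial [CHLLN23, BV24] or use infinite degree [LBK25]. Theorem 6 is exponential at degree two. For binary hypothesis testing, [VPJ26] compare the two adversaries after a small change in the noise rate. We know of no earlier general comparison with relative error.

**Sampling optimization problems.** Additive-error subsampling theorems for dense constraint satisfaction were recently proved for large arity [BCCFM26], and with the optimal dependence on the error for fixed arity and alphabet [BW26]. Bei and Wu [BW26] compare two optima through a single supporting direction and then halve the sample repeatedly. Sections 7 and 9 share that outline. The new difficulty here is that our direction is normalized by an optimum that may be exponentially small.

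**De Finetti reductions and spreadness.** Pointwise domination by a mixture of product distributions is known as a de Finetti reduction [CKR09, LW17]. Those results lose a factor $(n+1)^{\mathrm{poly}(|X|)}$. After subsampling, Corollary 3 loses only $e^\varepsilon$, and every component of its mixture is a legal corruption.

Spread distributions are central to [ALWZ21, FKNP21], and the view of them as signals planted in noise is from [MNSZ22]. We also use the density-restoring partition of [GPW17], Maurey's sampling argument [Pis81], and chaining [Dud67].

## 3 Technical overview

Both $\mathrm{Ob}$ and $\mathrm{Ad}_m$ are unchanged when $f$ is symmetrized, so we assume that $f$ is symmetric. Placing a distribution in an argument of a function means averaging over that argument, independently of the others. A list of points stands for the uniform distribution on it. Write
$$F(\mu)=f(\mu,\dots,\mu),\qquad f_\mu(y)=f(y,\mu,\dots,\mu),\qquad\langle\mu,g\rangle=\mathbb E_{y\sim\mu}\,g(y).$$
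The gradient of $F$ at $\mu$ is $nf_\mu$.

### 3.1 A first attempt and why it fails

One could move continuously from the true distribution to the empirical one while tracking the logarithm of the adversary's optimum. The derivative is governed by $f_\mu/F(\mu)$ at the current maximizer $\mu$, so uniform convergence over these functions would suffice. Each $f_\mu$ is an average of the $|X|^{n-1}$ functions $f(\cdot,w)$, which gives good uniform convergence when $f$ is bounded. But dividing by $F(\mu)$ can make the error exponentially large.

This loss can be real. Let $\mathcal D$ be uniform on a large vector space over $\mathbb F_q$, and let $f$ indicate that $x_1$ is orthogonal to none of $x_2,\dots,x_n$. An oblivious subtractive adversary achieves only $2^{-\Omega(n)}$. An adaptive one picks a sample point, deletes the roughly $1/q$ fraction of points orthogonal to it, and achieves $\Omega(1/m)$. An oblivious adversary that could also insert points would imitate this attack by giving one point large mass. Any proof of (1) has to use that ability.

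### 3.2 Our approach: Maximizers are spread

**Definition 3.1** (Spread). Fix a distribution $\mu$ and $\kappa\ge1$. For $h:X^k\to[0,\infty)$ and $J\subseteq[k]$, let $h_J(x_J)$ be the $\mu$-average of $h$ over the coordinates outside $J$. We call $h$ *$\kappa$-spread* if $h_J\le\kappa^{|J|}$ everywhere, for every $J$ including $J=\emptyset$.

Insertion enters the proof only through the following lemma.

**Lemma 3.2** (Maximizers are spread). *Let $\mathcal K$ be a convex set of distributions such that each $y\in X$ has mass at least $\gamma>0$ under some member of $\mathcal K$. If $f\not\equiv0$ and $\mu$ maximizes $F$ over $\mathcal K$, then $F(\mu)>0$ and $f/F(\mu)$ is $(e/\gamma)$-spread with respect to $\mu$.*

Next we replace $\mu$ by short lists of samples. Let $T_1,\dots,T_k$ be independent lists, each consisting of $L$ independent draws from $\mu$. Put
$$G_i(h)=\mathbb E\max_{y\in T_i}h(T_1,\dots,T_{i-1},y,T_{i+1},\dots,T_k),\qquad G(h)=\frac1k\sum_{i=1}^kG_i(h).$$

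**Lemma 3.3** (Hiding lemma). *If $h:X^n\to[0,\infty)$ is $\kappa$-spread, then $G(h)\le104\,\kappa\,\lceil\log_2(4nL)\rceil^4$.*

To interpret this, suppose that $h$ is the density of a random tuple $w$ with respect to $\mu^n$. Hide each $w_i$ at a random position among $L-1$ decoys drawn from $\mu$. An observer who sees all $n$ lists can locate $w_i$ with optimal probability exactly $G_i(h)/L$. The lemma says that, on average over $i$, this is $\kappa/L$ up to logarithms. The difficult range is $L\ll n$, where the lists can reveal much about $w$.

The hiding lemma lets us split the normalized gradient into layers. Layer $\ell$ takes about $n2^\ell$ points to describe, but has mass only $2^{-\ell}$.

**Definition 3.4** (Layered functions). Fix finite families $\mathcal H_0,\dots,\mathcal H_s$ of functions $X\to[0,1]$, each containing $0$. A function $g:X\to[0,1]$ is *$p$-layered for $\mu$* if $g=g_0+\dots+g_s+r$, where
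$$g_\ell\in\mathrm{conv}(\mathcal H_\ell),\qquad\langle\mu,g_\ell\rangle\le p2^{-\ell},\qquad r\ge0,\qquad\langle\mu,r\rangle\le p2^{-s}.$$

**Lemma 3.5** (Gradients are layered). *For every $f$ and $s$ there are families with $|\mathcal H_\ell|\le(2|X|)^{n2^\ell}$, not depending on $\mu$, with the following property. If $f/F(\mu)$ is $\kappa$-spread with respect to $\mu$ and $\Gamma=104\,\kappa\lceil\log_2(4n2^s)\rceil^4$, then $f_\mu/(2\Gamma F(\mu))$ is $1$-layered for $\mu$.*

The sampling error of a layer scales as the square root of its description length times its mass, divided by $m$. Every layer therefore contributes about $\sqrt{n\ln|X|/m}$. Multiplying by the factor $n$ in the gradient gives the exponent in Theorem 2.

## 4 Preliminaries

We write $\mathrm{Unif}(S)$ for the empirical distribution of $S$, $a_+=\max(a,0)$, and $\|g\|_\mu=\langle\mu,g^2\rangle^{1/2}$. The sets $\mathcal C_\rho(\mathcal D)$ are compact and convex.

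**Fact 4.1** ([BV24, Section 7.1]). *For every $\nu\in\mathcal C_\rho(P)$ there is $\nu'\in\mathcal C_\rho(P')$ with $d_{\mathrm{TV}}(\nu,\nu')\le d_{\mathrm{TV}}(P,P')$.*

**Fact 4.2.** *If $\bar h$ is the average of $t$ i.i.d. variables in $[0,1]$ with mean $h$, then $\Pr[|\sqrt{\bar h}-\sqrt h|>\zeta]\le2e^{-t\zeta^2}$.*

This follows from the relative-entropy form of the Chernoff bound [Hoe63] and the inequality $d_{\mathrm{KL}}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\ge(\sqrt a-\sqrt b)^2$.

**Fact 4.3.** *Suppose $\mathbb Ee^{aY_i}\le e^{a^2v/2}$ for all $a>0$ and $i\in[N]$. Then $\ln\mathbb Ee^{a\max_iY_i}\le a\sqrt{2v\ln N}+a^2v/2$ for all $a>0$.*

Indeed, $a^{-1}\ln\mathbb Ee^{a\max_i Y_i}$ is nondecreasing in $a$ and is at most $(\ln N)/a+av/2$. Evaluate this bound at $a+\sqrt{2(\ln N)/v}$.

For $g:X\to[0,1]$, let $\mathrm{val}_P(g)=\max_{\nu\in\mathcal C_\rho(P)}\langle\nu,g\rangle$. This is a linear program over couplings, so duality and complementary slackness give the following.

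**Fact 4.4.** *For $\lambda\ge0$, let $\varphi(x)=\max_{y:\rho(x,y)<\infty}\{g(y)-\lambda\rho(x,y)\}\in[0,1]$. Then $\mathrm{val}_P(g)\le\lambda+\langle P,\varphi\rangle$ for every $P$. For each $P$, equality holds for some $\lambda\in[0,1]$. For that $\lambda$, every optimal coupling is supported on pairs with $\varphi(x)=g(y)-\lambda\rho(x,y)$.*

## 5 Hiding a spread tuple among decoys: Proof of Lemma 3.3

We average half of the coordinates over their lists, restore spreadness by fixing a few of the others, and recurse. Restricting to the support of $\mu$, we may assume that $\mu$ has full support.

**Structure of this section.** Section 5.1 bounds the effect of averaging, Section 5.2 restores spreadness, and Section 5.3 carries out the recursion.

### 5.1 Moments after averaging

**Proposition 5.1.** *Let $h$ be $\kappa$-spread on $X^k$, and let $h'$ be obtained by averaging the coordinates in $H\subseteq[k]$ over their lists. For $J\subseteq[k]\setminus H$, an independent $x_J\sim\mu^J$, and an integer $p\ge1$,*
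$$\mathbb E\big[h'_J(x_J)^{p+1}\big]\le\kappa^{p|J|}\exp(p^2\kappa|H|/L).$$

*Proof.* For $a\in[L]^H$, let $T[a]$ be the tuple taking entry $a_i$ from list $T_i$. The left side equals
$$\mathbb E\prod_{j=0}^ph_{J\cup H}(x_J,T[a^j]),$$
where $a^0,\dots,a^p$ are independent and uniform. Condition on these indices, and let $O_j=\{i\in H:a_i^j\in\{a_i^0,\dots,a_i^{j-1}\}\}$.

The entries of $T[a^j]$ outside $O_j$ occur in no earlier factor. Averaging factor $j$ over them gives a value of $h_{J\cup O_j}$, which is at most $\kappa^{|J|+|O_j|}$. Do this for $j=p,\dots,1$. Factor $0$ then has mean at most $1$.

Given $a^0,\dots,a^{j-1}$, each $i\in H$ belongs to $O_j$ independently with probability at most $j/L$. Hence
$$\mathbb E\prod_{j=1}^p\kappa^{|O_j|}\le\prod_{j=1}^p(1+j\kappa/L)^{|H|}\le\exp(p^2\kappa|H|/L).\qquad∎$$

### 5.2 Restoring spreadness

Let $\Gamma(k,\kappa)$ be the supremum of $G(h)$ over $\kappa$-spread functions on $X^k$, with $\mu$ and $L$ fixed.

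**Proposition 5.2.** *Let $h:X^k\to[0,\infty)$ be arbitrary, and let $\theta>0$ and $\kappa\ge1$. Let $j(x)$ be the largest size of a set $J$ with $h_J(x_J)>\theta\kappa^{|J|}$, or $0$ if there is none. Then, with expectations over $x\sim\mu^k$,*
$$G(h)\le\big(\theta+\mathbb Eh(x)\big)\,\Gamma(k,\kappa)+\frac Lk\,\mathbb E[h(x)j(x)].$$

*Proof.* We use a density-restoring partition. Start with $R=h$ and choose $(J,z)$ maximizing $R_J(z)/\kappa^{|J|}$. If the maximum is at most $\theta$, stop. Otherwise remove the piece $R(x)\mathbf 1[x_J=z]$ from $R$ and repeat. The support of $R$ shrinks at each step, so the process ends. The final $R$ is $\theta$ times a $\kappa$-spread function, so $G(R)\le\theta\,\Gamma(k,\kappa)$.

A piece with mean $a$ has the form
$$a\cdot\frac{\mathbf 1[x_J=z]}{\mu^J(z)}\cdot r(x),\qquad r(x)=\frac{R(z,x_{[k]\setminus J})}{R_J(z)}.$$
By the maximality of $(J,z)$, the function $r$ is $\kappa$-spread. Here we regard it as a function on $X^k$ that ignores the coordinates in $J$.

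For $i\notin J$, the middle factor averaged over the lists in $J$ has mean one and is independent of the other lists. So the piece has $G_i=aG_i(r)$. For $i\in J$, bounding the maximum by a sum gives $G_i\le aL$. Thus the piece has $G\le a\,\Gamma(k,\kappa)+aL|J|/k$.

On the support of the piece we have $h_J(x_J)\ge R_J(z)>\theta\kappa^{|J|}$, so $|J|\le j(x)$. Since $G$ is subadditive, summing over the pieces proves the claim. ∎

### 5.3 The recursion

*Proof of Lemma 3.3.* Put $\Lambda=\lceil\log_2(4nL)\rceil$ and $\theta=1/\Lambda$. We bound $\Gamma(k,\kappa)$ for all $k\le n$ and $\kappa\ge1$. Let $h$ be $\kappa$-spread on $X^k$.

**Few coordinates.** Suppose $k-1\le L/(\kappa\Lambda)$. Apply Proposition 5.1 with $J=\{i\}$, $H=[k]\setminus\{i\}$ and $p=\Lambda$. Bounding a maximum by an $\ell_{\Lambda+1}$ norm gives
$$G_i(h)\le\big(L\kappa^\Lambda e^{\Lambda}\big)^{1/(\Lambda+1)}\le6\kappa.\tag{2}$$

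**Many coordinates.** Otherwise $k\ge2$ and $L/k\le\kappa\Lambda$. Let $k'=\lceil k/2\rceil$ and $\kappa'=e^\theta\kappa$. Obtain $h'$ by averaging a uniformly random set of $k-k'$ coordinates over their lists. A uniform remaining coordinate is uniform in $[k]$, so $G(h)=\mathbb E\,G(h')$. Proposition 5.2, applied to $h'$ with parameter $\kappa'$, gives
$$G(h)\le(1+\theta)\Gamma(k',\kappa')+\frac{2L}k\,\mathbb E[h'(x)j(x)].$$

Set $p=2\Lambda^2$ and $b=2\Lambda(\ln\Lambda+p\kappa k/L)$. For any set $J$ of $j>b$ remaining coordinates, Proposition 5.1 gives
$$
\begin{aligned}
\mathbb E\big[h'(x)\,\mathbf 1[h'_J(x_J)>\theta\kappa'^j]\big]
&\le\frac{\mathbb E[h'_J(x_J)^{p+1}]}{(\theta\kappa'^j)^p}\\
&\le\exp\big(-p(\theta j-\ln\Lambda-p\kappa k/L)\big)\\
&\le e^{-\Lambda j}\le(4n)^{-j}.
\end{aligned}
$$
There are at most $n^j$ such sets, so $\mathbb E[h'(x)j(x)]\le b+\sum_{j\ge1}j4^{-j}\le b+1$. Also
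$$\frac{2L}k(b+1)\le2\kappa\Lambda(2\Lambda\ln\Lambda+1)+8\kappa\Lambda^3\le14\kappa\Lambda^3.$$
Therefore
$$\Gamma(k,\kappa)\le e^\theta\,\Gamma(\lceil k/2\rceil,e^\theta\kappa)+14\kappa\Lambda^3.\tag{3}$$

By induction on $i$, (2) and (3) give $\Gamma(k,\kappa)\le14(i+1)e^{2i\theta}\kappa\Lambda^3$ whenever $k\le\min(2^i,n)$. Take $i=\lceil\log_2n\rceil\le\Lambda-1$ and use $14e^2<104$. ∎

## 6 The gradient at a maximizer: Proofs of Lemmas 3.2 and 3.5

*Proof of Lemma 3.2.* By convexity, $\mathcal K$ contains a distribution of full support, so $F(\mu)>0$. Fix $x_1,\dots,x_k\in X$, not necessarily distinct, and choose $\mu_j\in\mathcal K$ with $\mu_j(x_j)\ge\gamma$. Then
$$\mu'=\Big(1-\frac kn\Big)\mu+\frac1n\sum_{j=1}^k\mu_j\in\mathcal K.$$
Expand $F(\mu')$ multilinearly and keep only the terms in which each $\mu_j$ is used once:
$$F(\mu)\ge F(\mu')\ge\frac{n!}{(n-k)!}\cdot\frac{(n-k)^{n-k}}{n^n}\cdot\gamma^kf(x_1,\dots,x_k,\mu,\dots,\mu).$$
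With the convention $0^0=1$, the first two factors multiply to $\prod_{j=n-k}^{n-1}(j/(j+1))^j\ge e^{-k}$. ∎

*Proof of Lemma 3.5.* A *level-$\ell$ array* $T$ consists of $n$ lists of length $2^\ell$. Define
$$f_T(y)=f(y,T_2,\dots,T_n),\qquad\tau_T=\max_{y\in T_1}f_T(y).$$
For $\ell\ge1$, the array $T$ has $2^n$ *children* at level $\ell-1$, formed by keeping the first or the second half of each list. By multilinearity, $f_T$ is the average of $f_{T'}$ over the children $T'$.

We define truncations of $f_T$ recursively. Let $\bar a_T$ be the average of $a_{T'}$ over the children, with $\bar a_T=0$ at level $0$, and set
$$a_T=\min(f_T,\ \bar a_T+\tau_T).$$
Inductively $0\le\bar a_T\le f_T$. It follows that
$$0\le a_T-\bar a_T\le\tau_T,\qquad0\le f_T-a_T\le(f_T-\tau_T)_+.\tag{4}$$
Let $\mathcal H_\ell$ consist of $0$ and the functions $(a_T-\bar a_T)/\tau_T$, over level-$\ell$ arrays with $\tau_T>0$. These families do not depend on $\mu$ and have the claimed sizes.

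Now fill a level-$\ell$ array with independent draws from $\mu$. Put $A_\ell=\mathbb Ea_T$ and $A_{-1}=0$. By symmetry of $f$ and Lemma 3.3, $\mathbb E\tau_T\le\Gamma F(\mu)$. Since $A_\ell-A_{\ell-1}=\mathbb E[a_T-\bar a_T]$, we obtain
$$g_\ell:=\frac{A_\ell-A_{\ell-1}}{2\Gamma F(\mu)}\in\mathrm{conv}(\mathcal H_\ell).$$

It remains to bound the masses. For nonnegative i.i.d. variables $Y_1,Y_2,\dots$, the increments $\mathbb E(Y_{j+1}-\max_{i\le j}Y_i)_+$ are nonincreasing in $j\ge0$, with the empty maximum taken to be $0$. The first $L$ of them sum to $\mathbb E\max_{i\le L}Y_i$, so the next is at most $L^{-1}\mathbb E\max_{i\le L}Y_i$. Apply this to the values of $f_T$, conditionally on $T_2,\dots,T_n$. Using (4) and $\mathbb Ef_T=f_\mu$, we get $A_\ell\le f_\mu$ and
$$\langle\mu,f_\mu-A_\ell\rangle\le2^{-\ell}\,\mathbb E\tau_T\le2^{-\ell}\,\Gamma F(\mu).$$

For $\ell\ge1$, this inequality at level $\ell-1$ gives $\langle\mu,g_\ell\rangle\le2^{-\ell}$. For $\ell=0$, the same bound follows from $A_0\le f_\mu$. The remainder $r=(f_\mu-A_s)/(2\Gamma F(\mu))$ is nonnegative and has mass at most $2^{-s}$. Finally, spreadness gives $f_\mu\le\kappa F(\mu)$, so the whole function takes values in $[0,1]$. ∎

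## 7 Comparing a sample with a random half

Fix $m\ge3$ and $Z\in X^{2m}$. Form $S\in X^m$ by choosing one point from each pair $(Z_{2i-1},Z_{2i})$, independently and uniformly. Write
$$U=\mathrm{Unif}(Z),\qquad P=\mathrm{Unif}(S),\qquad s=\lceil\log_2m\rceil.$$

Moves of maximal cost can be treated together, which saves a factor $\ln|X|$ in Theorem 2. Let $\rho_{\max}\in[0,\infty]$ be the largest value of $\rho$, and put
$$N(x)=\{x\}\cup\{y:\rho(x,y)<\rho_{\max}\},\qquad d_*=\max_x|N(x)|.$$
Then $d_*$ is at most the degree of $\rho$, and $d_*=1$ for strong contamination.

**Structure of this section.** Section 7.1 treats linear objectives that are layered. Section 7.2 reduces the nonlinear objective $F$ to that case.

### 7.1 Uniform convergence for layered functions

**Lemma 7.1.** *Suppose $\ln|\mathcal H_\ell|\le K2^\ell$ for $0\le\ell\le s$, where $K\ge\ln2$, and let $p\in[1/m,1]$. Call $g$ admissible if it is $p$-layered for some $\nu\in\mathcal C_\rho(U)$ with $\langle\nu,g\rangle=\mathrm{val}_U(g)$. Let*
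$$W=\sup_{g\text{ admissible}}\big(\mathrm{val}_P(g)-\mathrm{val}_U(g)\big)\ge0.$$
*Then for every $a>0$,*
$$\ln\mathbb Ee^{aW}=O(\xi+\xi^2/K),\qquad\text{where }\xi=as^3\sqrt{pK\ln(2d_*)/m}.$$

*Proof.* Fix an admissible $g$, with its $\nu$ and its layers. Take $\lambda$ and $\varphi$ attaining equality in Fact 4.4 for $U$, and let $\pi$ be a coupling of $U$ and $\nu$ of cost at most $1$. This coupling is optimal. Hence
$$\mathrm{val}_P(g)-\mathrm{val}_U(g)\le\langle P-U,\varphi\rangle,\qquad\|\varphi\|_U^2\le\langle\nu,g\rangle\le3p.\tag{5}$$
For each $j\in\{0,\dots,s\}$ we will approximate $\varphi$ by a member of a small family that does not depend on $S$.

**Approximating $g$ from below.** Let $Y=\bigcup_{x\in Z}N(x)$ and $z=\lceil\ln(8md_*)\rceil$. For $\ell\le j$, put $\zeta=2^{(\ell-j)/2}$. By Fact 4.2 and a union bound over $Y$, some average $\bar g_\ell$ of $z2^{j-\ell}$ members of $\mathcal H_\ell$ satisfies $|\sqrt{\bar g_\ell}-\sqrt{g_\ell}|\le\zeta$ on $Y$. The function $\hat g_\ell=(\sqrt{\bar g_\ell}-\zeta)_+^2$ then satisfies
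$$0\le g_\ell-\hat g_\ell\le4\zeta\sqrt{g_\ell}\quad\text{on }Y,$$
and so $\|(g_\ell-\hat g_\ell)\mathbf 1_Y\|_\nu^2\le16p2^{-j}$.

The omitted part $r+\sum_{\ell>j}g_\ell$ takes values in $[0,1]$ and has mass at most $p2^{-j}$. Therefore $\hat g=\sum_{\ell\le j}\hat g_\ell$ satisfies
$$\hat g\le g\text{ on }Y,\qquad\|(g-\hat g)\mathbf 1_Y\|_\nu\le(4s+5)\sqrt{p2^{-j}}.$$
There are at most $\exp((s+1)zK2^j)$ possibilities for $\hat g$.

**Approximating $\varphi$.** Let $\tau=(\max_yg(y)-\lambda\rho_{\max})_+$ if $\rho_{\max}<\infty$, and $\tau=0$ otherwise. Then
$$\varphi(x)=\max\Big(\tau,\ \max_{y\in N(x)}\{g(y)-\lambda\rho(x,y)\}\Big).$$
Define $\varphi_j$ by the same formula, with $g$ replaced by $\hat g$, with $\lambda$ rounded up to a multiple of $m^{-2}$, and with $\tau$ rounded down to such a multiple. Then $0\le\varphi_j\le\varphi$ on $Z$.

Let $(x,y)$ be in the support of $\pi$, so that $\varphi(x)=g(y)-\lambda\rho(x,y)$. If $y\notin N(x)$, then $\varphi(x)\le\tau$ and $\varphi(x)-\varphi_j(x)\le m^{-2}$. If $y\in N(x)$, then
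$$\varphi(x)-\varphi_j(x)\le g(y)-\hat g(y)+\min\big(1,\rho(x,y)/m^2\big).$$
The last term has second moment at most $m^{-2}$ under $\pi$. Since $p2^{-j}\ge1/(2m^2)$, we conclude that
$$\|\varphi-\varphi_j\|_U=O\big(s\sqrt{p2^{-j}}\big).\tag{6}$$
As $g$ varies, $\varphi_j$ ranges over a family of $\exp(O(szK2^j))$ functions.

**Chaining.** For any $\psi$ we have
$$\langle P-U,\psi\rangle=\frac1{2m}\sum_{i=1}^m\sigma_i\big(\psi(Z_{2i-1})-\psi(Z_{2i})\big),$$
with independent uniform signs $\sigma_i$. This variable satisfies the hypothesis of Fact 4.3 with $v=\|\psi\|_U^2/m$. It is also always at most $\|\psi\|_U$.

Put $\varphi_{-1}=0$, and let $W_j$ be the maximum of $\langle P-U,\varphi_j-\varphi_{j-1}\rangle$ over admissible $g$. By (5) and (6),
$$W\le\sum_{j=0}^sW_j+O(s\sqrt{p/m}).$$
Fact 4.3 applies to $W_j$ with $v=O(s^2p2^{-j}/m)$ and $\ln N=O(szK2^j)$. Hölder's inequality over the $s+1$ terms gives
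$$\ln\mathbb Ee^{aW}=O\big(as^{5/2}\sqrt{pzK/m}+a^2s^3p/m\big).$$
The lemma follows because $z=O(s\ln(2d_*))$. ∎

### 7.2 From linear objectives to the loss

For $\beta\in[0,1)$ and a distribution $Q$, define
$$\mathrm{Opt}(Q)=\max\big\{F((1-\beta)\nu+\beta\mathcal E):\ \nu\in\mathcal C_\rho(Q),\ \mathcal E\text{ a distribution on }X\big\}.$$

**Lemma 7.2** (Halving). *Let $\gamma\in(0,1]$, and assume one of the following.*

- *Case I: $\delta=0$, and either $\beta\ge\gamma$ or $\rho\le1/\gamma$ everywhere.*
- *Case II: $\delta=\gamma^2$ and $f\le1$.*

*For a sufficiently large absolute constant $C$, put*
$$\varepsilon_m=\frac{C\ln^8m}{\gamma}\sqrt{\frac{n^3\ln(2|X|)\ln(2d_*)}m}.$$
*If $\varepsilon_m\le n$, then $\mathbb E[\mathrm{Opt}(P)+\delta]\le e^{\varepsilon_m}(\mathrm{Opt}(U)+\delta)$.*

*Proof.* We may assume $f\not\equiv0$. The hypothesis gives $m\ge n/\gamma^2$. Put $K=n\ln(2|X|)$.

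In Case I, use the families of Lemma 3.5 with $\kappa=e/\gamma$, and set $c=2\Gamma$ and $p=1$. In Case II, let $\mathcal H_0=\{f(\cdot,w):w\in X^{n-1}\}\cup\{0\}$, let the other families be $\{0\}$, and set $c=1/\delta$ and $p=\delta$. In both cases $c\sqrt p=O(s^4/\gamma)$.

Fix $S$, let $W$ be as in Lemma 7.1, and take any $A>ncW$. Maximize
$$(1-t)^A\big(F(\mu)+\delta\big),\qquad\mu=(1-\beta)\big((1-t)\nu_0+t\nu_1\big)+\beta\mathcal E,\tag{7}$$
over $t\in[0,1]$, $\nu_0\in\mathcal C_\rho(U)$, $\nu_1\in\mathcal C_\rho(P)$ and $\mathcal E$. The maximum is positive, so $t<1$ at a maximizer. We claim that $t=0$.

First, at the maximizer, $f_\mu/(c(F(\mu)+\delta))$ is $p$-layered for $\mu$. In Case I, the distributions $\mu$ available at this value of $t$ form a set satisfying the hypothesis of Lemma 3.2, so Lemma 3.5 applies. In Case II, the function lies in $\mathrm{conv}(\mathcal H_0)$ and has mass $\delta F(\mu)/(F(\mu)+\delta)\le\delta$.

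Since $(1-\beta)(1-t)\nu_0\le\mu$, the function
$$g=\frac{(1-\beta)(1-t)}{c\,(F(\mu)+\delta)}\,f_\mu$$
is $p$-layered for $\nu_0$. First-order optimality in $\nu_0$ says that $\langle\nu_0,g\rangle=\mathrm{val}_U(g)$. Hence $g$ is admissible. If $t>0$, the derivative of (7) in $t$ vanishes, which gives
$$A=nc\,\langle\nu_1-\nu_0,g\rangle\le nc\,\big(\mathrm{val}_P(g)-\mathrm{val}_U(g)\big)\le ncW.$$
This contradiction proves the claim.

The maximum in (7) is therefore $\mathrm{Opt}(U)+\delta$. Now evaluate (7) at $t=1-1/m$, with $\nu_1$ and $\mathcal E$ optimal for $P$. The polynomial $F$ is homogeneous of degree $n$ with nonnegative coefficients, so
$$m^{-A}(1-1/m)^n(\mathrm{Opt}(P)+\delta)\le\mathrm{Opt}(U)+\delta.$$
Let $A$ decrease to $ncW$ and take expectations. With $a=nc\ln m$, we obtain
$$\mathbb E[\mathrm{Opt}(P)+\delta]\le e^{2n/m}\,\mathbb Ee^{aW}\,(\mathrm{Opt}(U)+\delta).$$
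In Lemma 7.1 we have $\xi=O(\varepsilon_m/C)$. Since $\varepsilon_m\le n=O(K)$, we also have $\xi^2/K=O(\xi)$. For large $C$, the total exponent is at most $\varepsilon_m$. ∎

## 8 Adaptive adversaries can imitate oblivious ones with relative error

**Claim 8.1.** *In the settings of Theorem 2 and Theorem 4(1), $\mathrm{Ad}_m(f)\ge e^{-\varepsilon}\mathrm{Ob}(f)$.*

*Proof.* Suppose first that $\rho\le B$, which includes strong contamination with $B=1/\eta$. Let $\mathcal D'$ be an optimal oblivious corruption, and put $\xi=B(n/m+\sqrt{(\ln m)/m})$. Independently for each point, with probability $1-\xi$, the adaptive adversary proposes to move it according to the coupling of $\mathcal D$ and $\mathcal D'$. It carries out the proposals if their total cost is at most $m$.

Condition on the $n$ subsampled indices and on the points and proposals there. These cost at most $nB$. The other proposals have expected total cost at most $(1-\xi)m$. By Hoeffding's inequality, the budget is exceeded with conditional probability at most $m^{-2}$. Hence
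$$\mathrm{Ad}_m(f)\ge(1-m^{-2})\,F((1-\xi)\mathcal D'+\xi\mathcal D)\ge(1-m^{-2})(1-\xi)^n\,\mathrm{Ob}(f).$$

For additive contamination, the adversary adds i.i.d. points from the optimal $\mathcal E$. Put $\xi=(n+1)/(\eta m)$. Given the previous draws, each draw of the subsample is an added point with probability at least $(1-\xi)\eta$, and a clean point with probability at least $(1-\xi)(1-\eta)$. So $\mathrm{Ad}_m(f)\ge(1-\xi)^n\mathrm{Ob}(f)$.

In both cases our choice of $m$ gives $\xi\le\varepsilon/(4n)\le1/4$ and $m^{-2}\le\min(\varepsilon,1)/4$, which suffices. ∎

## 9 Putting the pieces together: Proofs of Theorems 2 and 4

By Claim 8.1, only the upper bounds on $\mathrm{Ad}_m$ remain. We apply Lemma 7.2 with the following parameters.

| Statement | Cost | $\beta$ | $\gamma$ | Case | $d_*$ |
|---|---|---|---|---|---|
| Theorem 2, strong | $1/\eta$ off the diagonal | $0$ | $\eta$ | I | $1$ |
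| Theorem 2, additive | $\infty$ off the diagonal | $\eta$ | $\eta$ | I | $1$ |
| Theorem 4(1) | $\rho$ | $0$ | $1/B$ | I | $\le d$ |
| Theorem 4(2) | $\rho$ | $\beta$ | $\beta$ | I | $\le d$ |
| Theorem 4(3) | $\rho$ | $0$ | $\sqrt\delta$ | II | $\le d$ |

For a sample $S$ we define a working domain $X_S$. For Theorem 2, it is $X$. For Theorem 4, it is the set of points reachable from $S$ at finite cost, so that $|X_S|\le d|S|$. Let $v(S)$ be $\mathrm{Opt}(\mathrm{Unif}(S))$ computed on the domain $X_S$, and let $v_k=\mathbb E_{S\sim\mathcal D^k}v(S)$.

**From the adversary to $v_k$.** Let $m'\ge m/2$ be the size of the clean sample $S$. It equals $m$ except under additive contamination. For every legal corruption $S'$, the distribution $\mathrm{Unif}(S')$ is feasible in the definition of $v(S)$. For Theorem 4(2), this is seen by taking $\mathcal E=\nu=\mathrm{Unif}(S')$.

Sampling without replacement is sampling with replacement conditioned on distinct indices. That event has probability at least $e^{-n^2/m}$ when $m\ge2n$. Since $f\ge0$,
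$$\mathrm{Ad}_m(f)\le e^{n^2/m}\,v_{m'}\le e^{\varepsilon/2}\,v_{m'}.\tag{8}$$

**Doubling.** A random half $S$ of $Z\sim\mathcal D^{2k}$ has law $\mathcal D^k$, and $X_S\subseteq X_Z$. Lemma 7.2 on the domain $X_Z$ therefore gives
$$v_k+\delta\le e^{\varepsilon'_k}(v_{2k}+\delta),\qquad\varepsilon'_k=\frac{C'\ln^9k}{\gamma}\sqrt{\frac{n^3D}{k}},$$
provided $\varepsilon_k'\le n$. Here $C'$ is an absolute constant, $D=\ln|X|$ for Theorem 2, and $D=\ln^2d$ for Theorem 4.

We have $\varepsilon'_{2^im'}\le(i+1)^92^{-i/2}\varepsilon'_{m'}$. Our choice of $m$ thus ensures $\sum_{i\ge0}\varepsilon'_{2^im'}\le\varepsilon/2$. In particular every term is at most $n$, and
$$v_{m'}+\delta\le e^{\varepsilon/2}\Big(\limsup_{k\to\infty}v_k+\delta\Big).\tag{9}$$

**The limit.** Computing $\mathrm{Opt}$ on all of $X$, Fact 4.1 gives
$$v(S)\le\mathrm{Opt}(\mathcal D)+n\cdot\max f\cdot d_{\mathrm{TV}}(\mathrm{Unif}(S),\mathcal D).$$
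Since $X$ is finite, $\limsup_k v_k\le\mathrm{Opt}(\mathcal D)$. This is $\mathrm{Ob}^{+\beta}(f)$ for Theorem 4(2), and $\mathrm{Ob}(f)$ in the other rows. Combining this with (8) and (9) proves both theorems. ∎

*Proof of Corollary 3.* Consider the vectors in $\mathbb R^{X^n}$ that lie coordinatewise below $e^\varepsilon$ times some mixture of legal oblivious product distributions. They form a closed convex set that is closed under decreasing coordinates. If the law of the subsample lay outside this set, a linear functional $f$ would strictly separate it from the set, and necessarily $f\ge0$. This would give $\mathrm{Ad}_m(f)>e^\varepsilon\mathrm{Ob}(f)$, contrary to Theorem 2. ∎

## 10 Lower bounds

In this section, implicit constants may depend on $\eta$.

### 10.1 Proof of Theorem 5

The adaptive adversary will use its inserted points to announce a set that is overrepresented in the clean sample.

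Let $q=2^b$ be the largest power of two with $q^2\le|X|/2$, so that $q\ge2n$. Put $k=\lfloor\eta n/4\rfloor$ and $K=kb=\Theta(n\ln|X|)$. Choose disjoint copies in $X$ of $X_0=[K]\times\{\pm1\}$ and $X_1=\mathbb F_q^2$. We call the points of $X_1$ *hints*. Let $\mathcal D$ be uniform on $X_0$.

Identify each $\theta\in\{\pm1\}^K$ with a polynomial $P_\theta$ over $\mathbb F_q$ of degree less than $k$, and let $A_\theta=\{(i,\theta_i):i\in[K]\}$. Set $f(x)=1$ if there is a unique $\theta$ for which all hints in $x$ lie on the graph of $P_\theta$, and all other points of $x$ lie in $A_\theta$. Otherwise set $f(x)=0$.

**The oblivious adversary.** Let $\alpha=1/2+\eta$ for strong contamination and $\alpha=(1+\eta)/2$ for additive contamination. Every legal $\mathcal D'$ has $\mathcal D'(X_1\cup A_\theta)\le\alpha$ for all $\theta$. Put $h=\mathcal D'(X_1)$. Summing over the positions and values of the hints,
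$$F(\mathcal D')\le\sum_j\binom njh^j(\alpha-h)^{n-j}=\alpha^n.$$
Also $\mathrm{Ob}(f)>0$, because a legal $\mathcal D'$ can have full support.

**The adaptive adversary.** Let $m'\ge3m/4\ge K$ be the number of clean points. Let $Y_i$ be the sum of the signs of the clean points with first coordinate $i$. Choose $\theta_i=\mathrm{sign}(Y_i)$, breaking ties arbitrarily, and put $R=\sum_i|Y_i|$. Then $A_\theta$ contains $(m'+R)/2$ clean points.

With $v=m'/K\ge1$, we have $\mathbb EY_i^2=v$ and $\mathbb EY_i^4\le4v^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\sqrt v/2$, so $\mathbb ER\ge\sqrt{Km'}/2$.

The adversary introduces $\lfloor\eta m\rfloor$ hints $(u,P_\theta(u))$, with independent uniform values of $u$. Under strong contamination, it overwrites points outside $A_\theta$ first. Since $R\le m$ and $\eta\le1/4$, in either model at least $\alpha m-1+R/4$ points now lie in $X_1\cup A_\theta$.

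Condition on the subsample lying entirely among these points. By Hoeffding's inequality for sampling without replacement, it contains at least $3\eta n/4$ hints with probability $1-e^{-\Omega(n)}$. Each successive hint has a new value of $u$ with probability at least $1/2$. So, with probability $1-e^{-\Omega(n)}$, there are $k$ distinct values of $u$, and then $f=1$. By Jensen's inequality,
$$
\mathrm{Ad}_m(f)\ge(1-e^{-\Omega(n)})\Big(\alpha+\frac{\mathbb ER/4-n-1}{m}\Big)^n\ge(1-e^{-\Omega(n)})\,\alpha^n\,e^{\Omega(n\sqrt{K/m})}.
$$
The last step uses $m\ge Cn\ln|X|$. For $m\le e^{n/C}$ and large $C$, the first factor is absorbed by the last. ∎

### 10.2 Proof of Theorem 6

We hide the example of Section 3.1 behind a random naming of the points, so that no algorithm can detect the attack.

Fix a prime $q\ge8/\eta$ and let $V=\mathbb F_q^{3n}$. Fix a distribution $\pi$ on $V\setminus\{0\}$ whose masses are positive, distinct, and at most $2/|V|$. Let $X=[4|V|]\times\{0,1\}$. For each injection $\iota:V\setminus\{0\}\to[4|V|]$ and each labeling $c:V\setminus\{0\}\to\{0,1\}$, the task contains the law of $(\iota(v),c(v))$ for $v\sim\pi$. Because the masses are distinct, this law determines $\iota$ and $c$.

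A valid output is a tuple $(\iota(v_1),y_1),\dots,(\iota(v_n),y_n)$ with distinct $v_i$ such that, for every $i$, a strict majority of the indices in
$$\{j\ne i:\ v_i\cdot v_j=0\}$$
have $y_j=c(v_j)$. In particular, each of these sets must be nonempty.

**The oblivious adversary.** The algorithm outputs its sample. In either model, the law of $v$ under a legal $\mathcal D'$ has masses at most $4/|V|$. For $v\ne0$, put
$$\sigma(v)=\mathcal D'(\iota(v),c(v))-\mathcal D'(\iota(v),1-c(v)),$$
and for $u\in V$ put $b(u)=\sum_{v\neq0:\,u\cdot v=0}\sigma(v)$. Then $\sum_v\sigma(v)\ge1-2\eta$ and $|\sigma(v)|\le4/|V|$.

Let $a=(1-2\eta)/(2q)$. For uniform $u\in V$, the mean of $b(u)$ is at least $2a$. The events $u\cdot v=0$ and $u\cdot v'=0$ are independent unless $v$ and $v'$ are parallel, so the variance of $b(u)$ is at most $16q/|V|$. By Chebyshev's inequality, a sample point $v_i$ has $b(v_i)<a$ with probability $O(1/|V|)$.

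Given $v_i$ with $b(v_i)\ge a$, the margin of the majority for $i$ is a sum of $n-1$ independent variables in $[-1,1]$, each with mean at least $a$. It is nonpositive with probability at most $e^{-a^2(n-1)/2}$. A union bound over $i$, and over collisions among the $v_i$, gives failure probability $2^{-\Omega(n)}$.

**The adaptive adversary.** Choose $\iota$ and $c$ uniformly at random. It suffices to bound the average failure probability. Let $v_1,\dots,v_m$ be the vectors underlying the clean sample. The adversary picks a uniform index $I$, called the *center*, and computes
$$O=\{j\ne I:\ v_I\cdot v_j=0\}.$$
Let $E$ be the event that the $v_j$ are distinct and $|O|\le\eta m$. We have $\mathbb E|O|\le2m/q\le\eta m/4$, and a collision has probability at most $m^2/|V|\le1/4$. So $\Pr[E]\ge1/2$.

The adversary acts only on $E$. The subtractive adversary deletes $O$. The agnostic adversary tosses a fair coin and, on heads, flips all the labels in $O$.

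Condition on $E$. Given the vectors, the center and the coin, the algorithm sees uniformly random distinct inputs with independent uniform labels. Its view therefore reveals nothing about these hidden variables beyond the number of points it received. By exchangeability, the center is uniform among those points, given the view. Now fix the view and the output. An output with a repeated input is invalid, so two cases remain.

- The output contains an input that the algorithm did not see. This input is in the image of $\iota$ with probability at most $|V|/(4|V|-m)\le1/3$. The algorithm therefore fails with probability at least $2/3$.
- The output uses $n$ inputs that the algorithm saw. It includes the center with probability at least $n/m$. If it does, then under deletion no other output point is orthogonal to the center, so the output is invalid. Under label noise, changing the coin while keeping the view fixed negates the margin of the center's majority, so the output is invalid for at least one value of the coin.

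In every case the conditional failure probability is at least $n/(2m)$. Multiplying by $\Pr[E]$ gives $n/(4m)$. ∎
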